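\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\trunc}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uv}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title{Local Optimization Is Optimal for Direct Loss Minimization\\ in Sparse Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines what direct loss minimization (DLM) for sparse Gaussian process regression can achieve in polynomial time. The log-loss DLM objective is not convex. Its known risk bounds require a global minimizer, while its algorithms reach only stationary points. We show that every stationary point satisfies an oracle inequality, with no assumption that the model is correct. Its excess log loss, truncated at one per input, is within a factor $O(\kappa/\log\kappa)$ of the excess loss of any Gaussian posterior whose predictive spread is at most $\kappa$ times the true variance, plus a statistical term. We then show that improving this factor by more than a constant is NP-hard, so no efficient method of choosing the posterior has a better guarantee than local optimization. As an application, all stationary points attain the minimax rate for heteroscedastic regression up to a logarithm, a setting where the variational solution is inconsistent. Classification behaves differently: with the probit likelihood, reaching a small constant excess loss is NP-hard even when some Gaussian posterior predicts perfectly.
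\end{abstract}

\section{Introduction}

An approximate posterior is usually judged by its predictions. Direct loss minimization (DLM) therefore trains it on the predictive loss itself. Given a prior $p$ and $n$ examples, log-loss DLM searches a family of Gaussian posteriors $q$ for a small value of
\begin{equation}\label{eq:F}
F(q)=\sum_{i=1}^n-\log \E_{q(f_i)}[p(y_i|f_i)]+\beta\, d_{KL}(q\|p).
\end{equation}
For sparse Gaussian processes (sGP), \citet{wei2021} and \citet{jankowiak2020} found that this often predicts much better than optimizing the evidence lower bound (ELBO), especially in regression.

The theory behind this success has two parts that do not meet. Risk bounds for DLM say that a \emph{global} minimizer competes with the best posterior in the family \citep{sheth2019}. The convergence analysis of \citet{wei2021} says that gradient methods approach \emph{stationarity}. For the ELBO with a log-concave likelihood the two notions coincide, but moving the logarithm outside the expectation destroys convexity, even in conjugate regression. It has thus been unknown whether the posterior that DLM actually computes predicts well, and whether any efficient algorithm can deliver what the risk bounds promise.

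This paper answers both questions for regression. Let $\exc$ be the excess log loss over the best Gaussian prediction, and let $\trunc$ be the same quantity with the contribution of each input capped at one. Let $q^\circ$ be any Gaussian posterior whose predictive second moment about the true mean is at most $\kappa$ times the true variance. Our first result is that every stationary point $q$ of \eqref{eq:F} satisfies
\[
\trunc(q)\ \le\ 160\,\frac{\kappa}{\log\kappa}\,\exc(q^\circ)+O\!\left(\frac{\beta\, d_{KL}(q^\circ\|p)+\kappa D\log n}{n}\right),
\]
where $D$ is the dimension of the space of predictive means and variances. Nothing is assumed about the initialization, the input distribution or the conditioning of the kernel matrix. The cap can be removed by clipping the predictions.

Our second result is that the unusual factor $\kappa/\log\kappa$ is the true one. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that outputs a Gaussian posterior achieves the factor $\kappa/(1000\log\kappa)$. Restarts, higher-order methods and convex relaxations can therefore improve the worst-case guarantee of an arbitrary stationary point by at most a constant. Under a standard average-case assumption, a power of $\kappa$ remains necessary for learners that use any other model of the mean and variance.

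Our third result shows that the positive guarantee depends on the likelihood. With the probit likelihood no finite factor is achievable, because the problem is NP-hard already when the best posterior has zero excess loss.

In summary, the paper gives an end-to-end guarantee for log-loss DLM in regression, proves that it is optimal among efficient methods, and rules out its analogue for classification.

\section{DLM and Excess Loss for Sparse GP}

This section fixes notation and the performance measures. The kernel $K$, the $M$ inducing variables $u$ and the noise variance are chosen independently of the training sample. We rescale the responses so that the noise variance is 1. In the whitened variable $\theta=K_{uu}^{-1/2}u$ the prior is $\N(0,I)$ and the posterior is $q=\N(m,V)$ with $V\succ0$. We identify $q$ with the pair $(m,V)$, and use the Euclidean and Frobenius inner products. With $a(x)=K_{uu}^{-1/2}K_{ux}$, the predictive distribution in regression is $\N(\mu_q(x),s_q(x))$, where
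\begin{equation}\label{eq:pred}
\mu_q(x)=a(x)^\top m,\qquad s_q(x)=1+K(x,x)-\|a(x)\|^2+a(x)^\top Va(x)\ \ge 1 .
\end{equation}
The objective is $F(q)=\sum_i\ell_q(x_i,y_i)+\beta\KL(q)$, with
\[
\ell_q=\frac{(y-\mu_q)^2}{2s_q}+\frac12\log (2\pi s_q),\qquad
\KL(q)=\frac12\big(\|m\|^2+\operatorname{tr}V-M-\log\det V\big).
\]
The regularizer is convex in $(m,V)$. The scalar inequality $t-1-\log t\ge(\sqrt t-1)^2$ gives $2\KL(q)\ge\|m\|^2+\|V^{1/2}-I\|_F^2$. Hence, for $A\ge1$,
\begin{equation}\label{eq:ball}
\KL(q)\le A\quad\Longrightarrow\quad\|m\|\le\sqrt{2A},\qquad\|V-I\|_F\le5A .
\end{equation}

The examples are i.i.d. Write $\mu^*(x)$ and $s^*(x)$ for the true conditional mean and variance, and $\xi=y-\mu^*(x)$. The noise need not be Gaussian.

\begin{assumption}\label{as:main}
For some $B\ge1$ and all $x$ we have $K(x,x)\le B$, $|\mu^*(x)|\le B$, $s^*(x)\ge1/B$ and $\E[\exp(\xi^2/B)\,|\,x]\le2$.
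\end{assumption}

The assumption implies $s^*\le B$ and $\|a\|^2\le B$. Below, $C_B$ is a sufficiently large constant that depends only on $B$ and may change between occurrences.

At input $x$, the best Gaussian prediction is $\N(\mu^*,s^*)$. The expected loss of $q$ exceeds that of this prediction by
\[
\Delta_q(x)=\frac12\left[\frac{(\mu_q-\mu^*)^2}{s_q}+\frac{s^*}{s_q}-1-\log\frac{s^*}{s_q}\right].
\]
Let $h_q=\min\{1,\Delta_q\}$, and define the excess loss and its truncated version by
\[
\exc(q)=\E\Delta_q(x),\qquad\trunc(q)=\E h_q(x).
\]
A bound on $\trunc$ controls the ordinary log loss after clipping. Let $\bar q$ be the predictor obtained by clipping $\mu_q$ to $[-B,B]$ and $s_q$ to $[1,B]$. Then
\begin{equation}\label{eq:clip}
\exc(\bar q)\le C_B\,\trunc(q).
\end{equation}
Indeed, $\Delta_{\bar q}\le C_B$ everywhere. Where $\Delta_q\le1$ we have $s_q\le e^3B$. There, clipping moves both quantities toward their true values and shrinks the variance by a factor of at most $e^3$, so $\Delta_{\bar q}\le e^3\Delta_q$.

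Two quantities enter the results. First, for $\kappa\ge2$ we call a posterior $q^\circ$ \emph{$\kappa$-bounded} if
\[
s_{q^\circ}(x)+(\mu_{q^\circ}(x)-\mu^*(x))^2\le\kappa\,s^*(x)\qquad\text{for all }x .
\]
By \eqref{eq:ball}, every $q^\circ$ has this property with $\kappa=C_B(1+\KL(q^\circ))$. We impose it only on the posterior used for comparison, and never on the output of the algorithm.

Second, $D\ge1$ is the dimension of the linear span of the functions $a_j(\cdot)$ and $a_j(\cdot)a_l(\cdot)$. It is at most $M(M+3)/2$ and can be much smaller. For an RBF kernel with inducing inputs on a regular grid in $\mathbb{R}^d$, products of kernel functions are Gaussian bumps centered at midpoints, so $D\le(2^d+1)M$.

\section{Risk of Stationary Points}

This section bounds the risk of every solution of the first-order condition
\begin{equation}\label{eq:stat}
\langle\nabla F(q),\,q-q^\circ\rangle\le n\epsilon .
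\end{equation}
A stationary point satisfies \eqref{eq:stat} with $\epsilon=0$. The stationary points are unchanged if $V$ is parameterized by its Cholesky factor.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:main} holds. Fix a $\kappa$-bounded posterior $q^\circ$, $n\ge2$ and $\delta\in(0,1)$, and consider the inequality
\begin{equation}\label{eq:oracle}
\trunc(q)\le160\,\frac{\kappa}{\log\kappa}\,\exc(q^\circ)+40\left(\frac{\beta\KL(q^\circ)}{n}+\epsilon\right)+R_n .
\end{equation}
In each of the following cases, with probability at least $1-\delta$ it holds simultaneously for all $\beta$ in the stated range, all $\epsilon\ge0$ and all $q$ satisfying \eqref{eq:stat}.
\begin{itemize}
\item[(a)] $\beta\ge1/n$ and $R_n=C_B\,\kappa\,(D\log n+\log(1/\delta))/n$.
\item[(b)] $|\xi|\le B$ almost surely, $\beta\ge C_B\,\kappa^2\sqrt{n\log(3/\delta)}$ and $R_n=20\beta/n$.
\end{itemize}
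\end{theorem}

Part (a) covers the small values of $\beta$ that validation often selects in the experiments of \citet{wei2021}. Part (b) shows that for $\beta$ of order $\sqrt n$ the number of inducing variables does not enter the remainder.

The proof rests on a pointwise decomposition of the derivative of the loss along the line from $q^\circ$ to $q$. Write $\mu,s$ and $\mu^\circ,s^\circ$ for the predictions of $q$ and $q^\circ$, and set
\[
b=\mu^*-\mu,\quad b^\circ=\mu^*-\mu^\circ,\quad\tau=\frac{s^*}{s},\quad\tau^\circ=\frac{s^*}{s^\circ},\quad\rho=\frac{s^\circ}{s},\quad w=\rho b-b^\circ .
\]
Note that $s^\circ,\rho,(b^\circ)^2\le\kappa B$ and $1/\kappa\le\tau^\circ\le B$. Define
\begin{align*}
G_q&=\langle\nabla\ell_q,\,q-q^\circ\rangle,\qquad\qquad
j^\circ=\frac12\left[\frac{(b^\circ)^2}{s^\circ}+\frac{(1-\tau^\circ)^2}{\tau^\circ}\right],\\
Z_q&=\frac{w^2}{s^\circ}+\frac{\tau^\circ(1-\rho)^2}{2}+\frac{2w\,\xi}{s}+\frac{(\rho-1)(\xi^2-s^*)}{s}.
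\end{align*}

\begin{lemma}\label{lem:key}
For every $q$, $x$ and $y$:
\begin{itemize}
\item[(i)] $2G_q\ge h_q/10+Z_q-2j^\circ$;
\item[(ii)] $j^\circ\le(2\kappa/\log\kappa)\,\Delta_{q^\circ}$ and $j^\circ\le2\kappa B$;
\item[(iii)] $\E[\exp(-\lambda Z_q)\,|\,x]\le1$ for $\lambda=1/(C_B\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both functions in \eqref{eq:pred} are affine in $(m,V)$. With residuals $r=\xi+b$ and $r^\circ=\xi+b^\circ$, the chain rule gives
\begin{equation}\label{eq:G}
2G_q=\frac{(1+\rho)r^2-2rr^\circ}{s}+1-\rho .
\end{equation}
Collecting powers of $\xi$, and using $\rho s=s^\circ$ to complete a square, we get
\[
2G_q=\frac{b^2}{s}+\frac{w^2-(b^\circ)^2}{s^\circ}+(1-\rho)(1-\tau)+\frac{2w\,\xi}{s}+\frac{(\rho-1)(\xi^2-s^*)}{s}.
\]
Since $\rho=\tau/\tau^\circ$,
\[
(1-\rho)(1-\tau)=\frac{(\tau^\circ-\tau)(1-\tau)}{\tau^\circ}
=\frac{\tau^\circ(1-\rho)^2}{2}+\frac{(1-\tau)^2-(1-\tau^\circ)^2}{2\tau^\circ}.
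\]
Substituting, and then applying the AM--GM inequality,
\[
2G_q+2j^\circ-Z_q=\frac{b^2}{s}+\frac{1+(1-\tau)^2}{2\tau^\circ}+\frac{\tau^\circ}{2}-1
\ \ge\ \frac{b^2}{s}+\sqrt{1+(1-\tau)^2}-1 .
\]
The right side no longer involves $q^\circ$. If $\tau<1/2$ it exceeds $0.1\ge h_q/10$. If $\tau\ge1/2$, put $t=\tau-1$. Then
\[
\sqrt{1+t^2}-1\ge0.4\min\{t^2,|t|\}\ge0.4\,(t-\log(1+t)),
\]
so the right side is at least $0.8\Delta_q\ge h_q/10$.

(ii) The terms in $b^\circ$ are the same in $j^\circ$ and $\Delta_{q^\circ}$. For the other terms write $\tau^\circ=e^{-t}$ with $t\le\log\kappa$, and let
\[
\psi(t)=e^t-1-t=t^2\int_0^1(1-v)e^{tv}\,dv .
\]
Then $(1-\tau^\circ)^2/\tau^\circ=\psi(t)+\psi(-t)$ and $\tau^\circ-1-\log\tau^\circ=\psi(-t)$. The integral form shows that $\psi(t)/\psi(-t)$ is increasing. The ratio of the two terms is therefore at most its value at $t=\log\kappa$, which is
\[
\frac{(\kappa-1)^2}{\kappa\log\kappa-\kappa+1}\le\frac{2\kappa}{\log\kappa}.
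\]
This inequality is equivalent to $2\kappa(\kappa-1)\le(\kappa^2+2\kappa-1)\log\kappa$, and follows from $\log\kappa\ge2(\kappa-1)/(\kappa+1)$. Finally, $2j^\circ\le(b^\circ)^2+\tau^\circ+1/\tau^\circ\le3\kappa B$.

(iii) Given $x$, the variable $\xi$ is centered and sub-Gaussian, and $\xi^2-s^*$ is centered and sub-exponential. By the Cauchy--Schwarz inequality there is $C_0=C_0(B)\ge1$ such that
\[
\E[\exp(t\xi+v(\xi^2-s^*))\,|\,x]\le\exp(C_0(t^2+v^2))\qquad\text{for }t\in\mathbb{R},\ |v|\le1/C_0 .
\]
Take $\lambda\le1/(8C_0B\kappa)$, $t=-2\lambda w/s$ and $v=\lambda(1-\rho)/s$. This $v$ is admissible because $|1-\rho|\le\kappa B$. The resulting exponent is at most $4C_0\lambda^2(w^2+(1-\rho)^2)$. The first two terms of $\lambda Z_q$ sum to at least $\lambda(w^2+(1-\rho)^2)/(2\kappa B)$, which is no smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P_n$ denote the sample average. Convexity gives $\langle\nabla\KL(q),q-q^\circ\rangle\ge\KL(q)-\KL(q^\circ)$, so \eqref{eq:stat} implies
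\begin{equation}\label{eq:basic}
P_nG_q+\frac{\beta}{n}\KL(q)\le\frac{\beta}{n}\KL(q^\circ)+\epsilon .
\end{equation}
For $X\in[0,1]$ we have $\E e^X\le e^{2\E X}$. Applying this to $j^\circ/(2\kappa B)$ shows that $P_nj^\circ\le2\E j^\circ+2\kappa B\log(3/\delta)/n$ with probability at least $1-\delta/3$. On this event, \eqref{eq:basic} and Lemma~\ref{lem:key}(i),(ii) give
\begin{equation}\label{eq:master}
P_n\!\left[\frac{h_q}{10}+Z_q\right]+\frac{2\beta}{n}\KL(q)\le\frac{8\kappa}{\log\kappa}\exc(q^\circ)+2\left(\frac{\beta\KL(q^\circ)}{n}+\epsilon\right)+\frac{4\kappa B\log(3/\delta)}{n}.
\end{equation}
It remains to bound the left side from below, uniformly in $q$. We do this here for (a), and in Appendix~\ref{app:free} for (b).

Since $\trunc\le1$, we may assume that $\kappa$, $\log(1/\delta)$, $\beta\KL(q^\circ)$ and $n\epsilon$ are all at most $n$. With probability at least $1-\delta/3$ we have $\max_i\xi_i^2\le B\log(6n/\delta)\le3Bn$. Then \eqref{eq:G} gives $2G_q\ge-(r^\circ)^2-s^\circ\ge-C_Bn$ on every example. By \eqref{eq:basic} and $\beta\ge1/n$, every solution of \eqref{eq:stat} lies in the deterministic set
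\[
\mathcal Q=\{q:\KL(q)\le C_Bn^3\}.
\]

By \eqref{eq:ball}, the pairs $(\mu_q,s_q)$ with $q\in\mathcal Q$ are uniformly bounded by $C_Bn^3$. They lie in an affine space of dimension at most $2D$. On this range, and for $\xi^2\le3Bn$, both $h_q$ and $Z_q$ are $n^{C_B}$-Lipschitz functions of $(\mu,s)$, because $s\ge1$. The volumetric covering bound in the supremum norm therefore yields a deterministic net $\mathcal Q'\subset\mathcal Q$ with $\log|\mathcal Q'|\le C_BD\log n$, such that passing from $q$ to its nearest net point changes $h_q$ and $Z_q$ by at most $1/n$.

For a fixed $q$, Lemma~\ref{lem:key}(iii) and the inequality $e^{-t}\le1-t/2$ on $[0,1]$ give
\[
\E\exp\big(-\lambda(h_q/10+Z_q)\big)\le\E\exp(-\lambda h_q/10)\le\exp(-\lambda\trunc(q)/20).
\]
Apply Markov's inequality to the product over the examples, and take a union bound over $\mathcal Q'$. Outside a further event of probability $\delta/3$, all $q\in\mathcal Q$ satisfy
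\[
P_n\!\left[\frac{h_q}{10}+Z_q\right]\ge\frac{\trunc(q)}{20}-\frac{\log(3|\mathcal Q'|/\delta)}{\lambda n}-\frac2n .
\]
Together with \eqref{eq:master} this proves (a).
\end{proof}

The proof shows that the first term of \eqref{eq:oracle} can be replaced by $80\E j^\circ$. The quantity $j^\circ$ is at most the symmetrized KL divergence between $\N(\mu^*,s^*)$ and $\N(\mu^\circ,s^\circ)$, so stationary points compete with that divergence up to an absolute constant. This explains the factor. Overestimating a variance $\kappa$-fold costs order $\kappa$ in symmetrized divergence, but only order $\log\kappa$ in log loss.

Condition \eqref{eq:stat} can be met efficiently. For $\beta\ge1/n$ the bound \eqref{eq:oracle} is informative only if $\KL(q^\circ)\le n^2$, so the next proposition covers all relevant $q^\circ$.

\begin{proposition}\label{prop:alg}
Let $\beta\ge1/n$. Proximal gradient descent started at the prior finds a posterior that satisfies \eqref{eq:stat} with $\epsilon=1/n$ for all $q^\circ$ with $\KL(q^\circ)\le n^2$. The number of steps is polynomial in $n$, $B$ and $\max_i|y_i|$. Each step uses one gradient and one $M\times M$ eigendecomposition.
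\end{proposition}

When the model approximates the truth uniformly, $\kappa$ is a constant and Theorem~\ref{thm:upper} gives optimal rates. We illustrate this on the $d$-dimensional torus. Take a stationary Mat\'ern-type kernel whose Fourier coefficients are of order $(1+\|\nu\|)^{-2\alpha-d}$. As inducing variables take the real Fourier coefficients of the process at frequencies $\|\nu\|_\infty\le R$, so that $M=(2R+1)^d$.

\begin{corollary}\label{cor:rate}
Suppose Assumption~\ref{as:main} holds, $s^*=1+g^2$, and $\mu^*$ and $g$ lie in a fixed H\"older ball of order $\alpha>0$. Let $R=\lceil(n/\log n)^{1/(2\alpha+d)}\rceil$. With probability at least $1-1/n$, for all $\beta\in[1/n,1]$, every stationary point $q$ of $F$ satisfies
\[
\exc(\bar q)=O\big((\log n/n)^{2\alpha/(2\alpha+d)}\big).
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:alg}. Up to the logarithm, this rate is optimal even for estimating the mean with known variance \citep{stone1982}. In contrast, the $\beta$-weighted ELBO is optimized by $V=(I+\beta^{-1}\sum_ia(x_i)a(x_i)^\top)^{-1}$, which ignores the responses. With fixed hyperparameters it cannot be consistent for two different variance functions.

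\section{Hardness of Improving the Factor}\label{sec:hard}

This section shows that the factor in Theorem~\ref{thm:upper} is optimal. All lower bounds use the linear kernel on $\mathbb{R}^M$, with the unit vectors as inducing inputs. Thus $\mu_q(x)=x^\top m$ and $s_q(x)=1+x^\top Vx$.

Fix $\kappa$. A \emph{learner with factor $\Gamma$} receives $M$, $A$, $\varepsilon$ and examples from any distribution satisfying Assumption~\ref{as:main} with $B=6$. With probability at least $2/3$ it must return a predictor $q$ with
\[
\trunc(q)\le\Gamma\cdot\inf\{\exc(q^\circ):q^\circ\text{ is $\kappa$-bounded},\ \KL(q^\circ)\le A\}+\varepsilon .
\]
It is \emph{efficient} if it runs in time polynomial in $M$, $A$ and $1/\varepsilon$, and \emph{proper} if it returns a Gaussian posterior. By Theorem~\ref{thm:upper} and Proposition~\ref{prop:alg}, DLM with $\beta=1$ is an efficient proper learner with factor $160\kappa/\log\kappa$. It uses $\tilde O((\kappa M^2+A)/\varepsilon)$ examples.

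\begin{theorem}\label{thm:lower}
For every sufficiently large constant $\kappa$, there is no efficient proper learner with factor $\kappa/(1000\log\kappa)$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The reduction starts from the following result.

\begin{proposition}[\citealp{dinur2005}]\label{prop:dgkr}
For every $k\ge3$ and $\eta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices that have a vertex cover of size at most $(\frac1{k-1}+\eta)N$ from those in which every vertex cover has size at least $(1-\eta)N$.
\end{proposition}

We use frequent inputs to force the diagonal of $V$ to encode a fractional vertex cover, and rare inputs to charge for it. Because the charge is logarithmic, a vertex costs a constant when it is covered to the extent $1/(2k)$, and only $O(\log k)$ when it is covered fully.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\sqrt{\kappa-2}\rfloor$ and $k=L^2$, so that $\kappa/2\le k\le\kappa-2$. By Proposition~\ref{prop:dgkr}, it suffices to find a cover of size less than $N/2$ in any $k$-uniform hypergraph that has a cover $U$ with $|U|\le2N/k$.

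\emph{The distribution.} Introduce two coordinates $v,\bar v$ for each vertex and one coordinate $S$ for each hyperedge, and write $\uv$ for unit vectors. The inputs and their variances are
\begin{center}
\begin{tabular}{l|l|l}
type & input $x$ & $s^*(x)$\\\hline
rare & $L\uv_v$ & $1$\\
frequent & $\uv_v\pm\uv_{\bar v}$ & $2$\\
frequent & $k^{-1}(\uv_S+\sum_{v\in S}\pm\uv_{\bar v})$ & $1+(k-1)/k^2$
\end{tabular}
\end{center}
with all choices of signs included. Let $T$ be the number of frequent inputs, which is polynomial in $N$, and let $\omega=1/(100k^4T)$. Each rare input has probability $\omega/N$ and each frequent input has probability $(1-\omega)/T$. Given $x$, the response equals $2$ or $-2$ with probability $s^*(x)/8$ each, and is $0$ otherwise. Thus $\mu^*=0$.

Dividing the inputs by $L$, and replacing $(m,V)$ by $(Lm,kV)$, preserves all predictions and makes Assumption~\ref{as:main} hold with $B=6$. We compute in the unscaled coordinates.

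\emph{A small cover gives a good posterior.} Let $V_0$ be diagonal, with entries $\mathbf 1[v\in U]$ at $v$, $\mathbf 1[v\notin U]$ at $\bar v$, and $|S\cap U|-1\ge0$ at $S$. It reproduces $s^*$ on every input except the $L\uv_v$ with $v\in U$, where it predicts variance $1+k$. Put
\[
q^\circ=\N(0,V_0+\omega k^{-2}I).
\]
Since $\|x\|^2\le k$, the added term raises each variance by at most $\omega/k$. Hence $q^\circ$ is $\kappa$-bounded, and after rescaling $\KL(q^\circ)\le A$ for a known $A$ polynomial in $N$. As $\mu^\circ=\mu^*$ and $s^\circ\ge s^*$, we have $\Delta_{q^\circ}\le\frac12\log(s^\circ/s^*)$. Therefore
\begin{equation}\label{eq:complete}
\exc(q^\circ)\le\frac{2\omega}{k}\cdot\frac{\log\kappa}{2}+\frac{\omega}{2k}\le\frac{4\omega\log\kappa}{\kappa}.
\end{equation}
Run with $\varepsilon=\omega/200$, the learner thus returns $q=\N(m,V)$ with $\trunc(q)\le\omega/100$, with probability at least $2/3$.

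\emph{A good posterior gives a small cover.} Suppose $\trunc(q)\le\omega/100$. Each frequent input has probability at least $1/(2T)$, so on each of them $h_q\le\omega T/50<1$. With $\tau=s^*/s_q$ this gives
\[
(1-\sqrt\tau)^2\le2\Delta_q\le(50k^2)^{-2},
\]
and hence $|s_q-s^*|\le1/(4k^2)$. Averaging over the signs removes the off-diagonal entries of $V$ and leaves
\[
V_{vv}+V_{\bar v\bar v}\ge1-\frac1{4k^2},\qquad V_{SS}+\sum_{v\in S}V_{\bar v\bar v}\le k-\frac34 .
\]
Since $V_{SS}\ge0$, every hyperedge satisfies $\sum_{v\in S}V_{vv}\ge1/2$. It follows that $U'=\{v:V_{vv}\ge1/(2k)\}$ is a vertex cover.

For $v\in U'$ we have $s_q(L\uv_v)\ge3/2$, so $h_q(L\uv_v)\ge\frac12(\log\frac32-\frac13)>0.03$. Thus $0.03\,\omega|U'|/N\le\omega/100$, that is, $|U'|\le N/3$. The cover can be verified, so the reduction has one-sided error.
\end{proof}

On these instances $\Delta_{\bar q}\ge1/5$ wherever clipping changes the prediction, so $\trunc(q)\le5\exc(\bar q)$. In view of \eqref{eq:clip}, the optimal factor is therefore also $\Theta(\kappa/\log\kappa)$ for the ordinary log loss of clipped predictions.

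The same instances show for which $\beta$ global optimization is difficult.

\begin{corollary}
For $\beta\ge n$ the objective $F$ is convex in $(m,V)$. For every fixed $\gamma>0$, and whichever $\beta\in[0,n^{1-\gamma}]$ is used, it is NP-hard to find $q$ with $F(q)\le\inf F+n^{1-\gamma}$.
\end{corollary}

\begin{proof}
The function $(y-\mu)^2/s$ is jointly convex. Along a symmetric direction $W$, the second derivative of each $\log s_q(x_i)$ is at least $-\|V^{-1/2}WV^{-1/2}\|_F^2$, while that of $-\log\det V$ equals $\|V^{-1/2}WV^{-1/2}\|_F^2$. This proves the first claim.

For the second, fix $\kappa$ large enough that \eqref{eq:complete} is at most $\omega/200$. The probabilities in the reduction have a polynomial common denominator. We can thus build a dataset with exactly that empirical distribution, and replicate it until $n^{-\gamma}(A+1)\le\omega/200$. On this dataset $F(q)/n$ equals $\exc(q)+\beta\KL(q)/n$ plus a constant. An approximate minimizer has $\exc(q)\le\omega/100$ and yields a cover as before.
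\end{proof}

Theorem~\ref{thm:lower} concerns learners that keep the sGP form of the prediction. Appendix~\ref{app:improper} treats learners that may return any efficiently computable mean and variance functions. Assuming that noisy sparse parities are hard, it shows that they still incur a factor $\kappa^{\Omega(1)}$.

\section{Hardness for the Probit Likelihood}

In regression, Theorem~\ref{thm:upper} gives vanishing excess loss whenever some Gaussian posterior predicts perfectly. This section shows that classification has no such guarantee. The probit predictive probability is $q(y=1|x)=\Phi(z_q(x))$, where $z_q=\mu_q/\sqrt{s_q}$ and $\mu_q,s_q$ are as in \eqref{eq:pred}. A binary label reveals only this ratio, and the ambiguity is enough to encode Boolean variables.

\begin{theorem}\label{thm:probit}
There are absolute constants $\varepsilon_0,C>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $M$ solves the following problem. The examples satisfy $\Pr(y=1|x)=\Phi(z_{q^\circ}(x))$ for a Gaussian posterior with $\KL(q^\circ)\le CM$, and $\|x\|,|\mu_{q^\circ}(x)|,s_{q^\circ}(x)\le C$. The task is to return, with probability at least $2/3$, a Gaussian posterior whose expected log loss exceeds that of $q^\circ$ by at most $\varepsilon_0$.
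\end{theorem}

\begin{proof}
We reduce from 1-in-3 SAT, in which a clause is satisfied when exactly one of its three literals is true. For some constant $\gamma>0$ it is NP-hard to distinguish satisfiable instances from those in which every assignment violates more than a fraction $\gamma$ of the clauses. This follows from the corresponding statement for 3SAT \citep{arora1998} by the standard local reduction \citep[cf.][]{schaefer1978}: replace $l_1\vee l_2\vee l_3$ by $(\neg l_1,p_1,p_2)$, $(l_2,p_2,p_3)$ and $(\neg l_3,p_3,p_4)$, with new variables $p_i$.

\emph{The distribution.} Use a coordinate $0$ and one coordinate for each variable. Represent the two literals of variable $j$ by $\uv_j$ and $\uv_0-\uv_j$. Labels are drawn with $\Pr(y=1|x)=\Phi(z^*(x))$, according to the table
\begin{center}
\begin{tabular}{l|l|l}
type & inputs $x$ & $z^*(x)$\\\hline
anchor & $\uv_0$,\ \ $\uv_0/2$ & $2^{-1/2}$,\ \ $5^{-1/2}$\\
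variable $j$ & $(\uv_0+\uv_j)/4$,\ \ $(\uv_0+2\uv_j)/5$,\ \ $(\uv_0+4\uv_j)/5$ & $18^{-1/2}$,\ \ $30^{-1/2}$,\ \ $42^{-1/2}$\\
clause & sum of its three literal vectors, minus $\uv_0$ & $0$
\end{tabular}
\end{center}
To draw $x$, choose a random clause and then one of its twelve associated inputs: two anchors, nine variable inputs and the clause input. Only six label probabilities occur, so sampling can be simulated with exponentially small error.

\emph{A satisfying assignment gives a perfect posterior.} Let $g_0,g_1,\dots$ be independent standard normal variables, and let $q^\circ$ be the law of
\[
\theta_0=1+g_0,\qquad\theta_j=\begin{cases}g_j&\text{if $j$ is false,}\\1-6g_0+\sqrt{31}\,g_j&\text{if $j$ is true.}\end{cases}
\]
The anchors are matched because $m_0=V_{00}=1$. At $x=(\uv_0+t\uv_j)/c$, any posterior has
\begin{equation}\label{eq:gadget}
z_q(x)=\frac{m_0+tm_j}{\sqrt{c^2+V_{00}+2tV_{0j}+t^2V_{jj}}}.
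\end{equation}
For a false variable $(m_j,V_{0j},V_{jj})=(0,0,1)$, which gives the values in the table. For a true variable $(m_j,V_{0j},V_{jj})=(1,-6,67)$, which gives $2/\sqrt{72}$, $3/\sqrt{270}$ and $5/\sqrt{1050}$. These are the same three numbers. On a clause input the mean is the number of true literals minus one, which is zero. The required bounds hold because the inputs are sparse and bounded, the entries of $m$ and $V$ are bounded, and $\det V\ge1$.

\emph{A good posterior gives a good assignment.} Let $q=\N(m,V)$ be any posterior, and set variable $j$ to true when $m_j>1/2$. Suppose $|z_q-z^*|\le\eta$ on all twelve inputs of a clause. Below, $o(1)$ tends to zero with $\eta$, uniformly over the instance and over $q$.

The anchors give $m_0>0$ and
\[
(2+o(1))m_0^2=1+V_{00},\qquad(5+o(1))m_0^2=4+V_{00}.
\]
Hence $m_0=1+o(1)$ and $V_{00}=1+o(1)$. For each variable $j$ in the clause, \eqref{eq:gadget} gives
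\begin{align*}
(18+o(1))(m_0+m_j)^2&=16+V_{00}+2V_{0j}+V_{jj},\\
(30+o(1))(m_0+2m_j)^2&=25+V_{00}+4V_{0j}+4V_{jj},\\
(42+o(1))(m_0+4m_j)^2&=25+V_{00}+8V_{0j}+16V_{jj}.
\end{align*}
Adding these with weights $8,-6,1$ eliminates $V_{0j}$ and $V_{jj}$ exactly. What remains is a quadratic equation in $m_j$ whose coefficients are within $o(1)$ of those of
\[
96\,m_j^2-96\,m_j=0 .
\]
So $m_j$ is within $o(1)$ of $0$ or $1$. The first two equations then show that $V_{jj}=O(1)$. Since $V$ is positive definite, $s_q=O(1)$ on the clause input, and therefore $\mu_q=o(1)$ there. But $\mu_q$ is within $o(1)$ of the number of true literals minus one. The clause is thus satisfied once $\eta$ is a small enough absolute constant.

Fix such an $\eta$. Since $z^*\in[0,1]$, an error $|z_q-z^*|>\eta$ at an input causes excess log loss at least some constant $c_\eta>0$ there. A posterior with total excess at most $\varepsilon_0=\gamma c_\eta/12$ therefore gives an assignment that violates at most a fraction $\gamma$ of the clauses. This can be verified, so the reduction has one-sided error.
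\end{proof}

\section{Related Work}

The closest work is \citet{wei2021}, which develops DLM for sGP, analyzes convergence to stationarity with biased gradients, and supplies the empirical findings that motivate this paper. \citet{jankowiak2020} use the same regression objective and emphasize its ability to fit input-dependent noise. \citet{sheth2017,sheth2019} introduced the comparison with the best posterior in the family. The latter paper gives bounds of order $\sqrt{A/n}$ for global minimizers of a bounded loss over the set $\KL\le A$. Theorem~\ref{thm:lower} shows that the leading constant 1 of such bounds cannot be attained efficiently for the log loss. \citet{wei2022} report that DLM is hard to optimize for neural networks and ask what separates its successes from its failures. Theorems~\ref{thm:upper} and~\ref{thm:probit} give one such separation within sGP.

A second line of work studies predictive objectives in general models. \citet{masegosa2020} and \citet{morningstar2022} derive PAC-Bayes bounds for surrogates of the predictive loss. \citet{mclatchie2025} prove rates for the global minimizer over all posteriors, and \citet{lau2026} develop that approach for GPs. The unrestricted problem is convex in the posterior measure. The difficulty studied here arises from the restriction to Gaussian posteriors.

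Guarantees for all stationary points are known for several non-convex estimators \citep{loh2015,mei2018,foster2018}. Testing the gradient against the direction to a reference point is a standard device in that literature, and \citet{frei2020} use it to obtain agnostic approximation guarantees for a single neuron. For Gaussian likelihoods with linearly parameterized covariance, \citet{zwiernik2017} show that, under a correct model and with enough data, the problem behaves like a convex one. \citet{baby2023} give nearly optimal estimators for a correctly specified heteroscedastic linear model with Gaussian inputs and rank-one variance. Theorem~\ref{thm:upper} allows arbitrary misspecification, and to our knowledge the optimal approximation factor had not been identified for any of these likelihoods. The Fourier inducing variables of Corollary~\ref{cor:rate} are of the type for which \citet{nieman2022} obtain optimal contraction of the variational posterior under constant noise.

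Finally, hardness of proper learning goes back to \citet{pitt1988}, and \citet{tosh2018} prove NP-hardness of maximum likelihood for Gaussian mixtures. The argument in Appendix~\ref{app:improper} adapts the polynomial interpolation of parities that \citet{daniely2016} used for halfspaces.

\section{Conclusion}

The paper connects the statistical and algorithmic analyses of DLM for sparse GP regression. Every stationary point competes with the best $\kappa$-bounded Gaussian posterior up to a factor of order $\kappa/\log\kappa$, and no efficient choice of posterior does essentially better. For the probit likelihood, even the correctly specified problem is NP-hard.

Several questions remain. The upper bound treats the hyperparameters as fixed, and it concerns the truncated loss or clipped predictions. The lower bounds are worst-case statements for the linear kernel. For improper learners we have not determined the exponent of $\kappa$. It is also open whether count regression behaves like the Gaussian case or the probit case.

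\appendix

\section{Proof of Theorem~\ref{thm:upper}(b)}\label{app:free}

We may assume $\log(3/\delta)\le n$, since otherwise $R_n\ge1$. Let $\bar w$ be $w$ clipped to $[-\kappa B^2,\kappa B^2]$, and let $\bar Z_q$ be $Z_q$ with $\bar w$ in place of $w$. The parabola $w\mapsto w^2/s^\circ+2w\xi/s$ has its minimum at $-\rho\xi$, which lies in this interval. Thus $Z_q\ge\bar Z_q$. Moreover $\E\bar Z_q\ge0$, because $\bar w$ does not depend on $y$. The function $\varphi_q=h_q/10+\bar Z_q$ therefore satisfies $\E\varphi_q\ge\trunc(q)/10$.

Consider these quantities as functions of $(\mu,s)\in\mathbb{R}\times[1,\infty)$. The partial derivatives of $\Delta_q$ are at most $C_B$ in absolute value wherever $\Delta_q<1$, so $h_q$ is $C_B$-Lipschitz. Both $\rho$ and $\bar w$ are bounded by $C_B\kappa$ and are $C_B\kappa$-Lipschitz. For $\bar w$ this follows from $|\partial_\mu w|=\rho$ and $|\partial_sw|=|w+b^\circ|/s$. Hence $\varphi_q$ is bounded by $\Lambda=C_B\kappa^2$ and is $\Lambda$-Lipschitz.

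The vector contraction inequality \citep{maurer2016} states that, for $\Lambda$-Lipschitz functions $\varphi_i$ and independent random signs $\sigma_i,\sigma_i'$,
\[
\E\sup_q\sum_i\sigma_i\varphi_i(\mu_q(x_i),s_q(x_i))\le\sqrt2\,\Lambda\E\sup_q\sum_i\big(\sigma_i\mu_q(x_i)+\sigma_i's_q(x_i)\big).
\]
We have $\E\|\sum_i\sigma_ia(x_i)\|\le\sqrt{Bn}$ and $\E\|\sum_i\sigma_i'a(x_i)a(x_i)^\top\|_F\le B\sqrt n$. By \eqref{eq:ball}, over the set $\KL(q)\le2^l$ the right side is thus at most $C_B\Lambda2^l\sqrt n$.

Apply symmetrization and McDiarmid's inequality to this set with failure probability $\delta2^{-l-2}$, for $l=0,1,\dots$. With probability at least $1-\delta/2$, all $q$ satisfy
\[
P_n\varphi_q\ge\frac{\trunc(q)}{10}-C_B\kappa^2(1+\KL(q))\sqrt{\frac{\log(3/\delta)}{n}}\ge\frac{\trunc(q)}{10}-\frac\beta n(1+\KL(q)).
\]
Substitute this in \eqref{eq:master}, whose last term is at most $\beta/n$. The term in $\KL(q)$ is absorbed by the left side, and \eqref{eq:oracle} follows with $R_n=20\beta/n$. \qed

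\section{Proofs of Proposition~\ref{prop:alg} and Corollary~\ref{cor:rate}}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We follow the usual analysis of composite gradient methods \citep{nesterov2013}. Let $f=\sum_i\ell_q(x_i,y_i)$ and $\mathcal C=\{(m,V):\|m\|\le2n,\ V\succ0\}$. This convex set contains every $q^\circ$ under consideration. Since $s\ge1$, the gradient of $f$ is $\Lambda$-Lipschitz on $\mathcal C$, with $\Lambda$ polynomial in $n$, $B$ and $\max_i|y_i|$. Starting from the prior $q_0$, set
\[
q_{t+1}=\arg\min_{q\in\mathcal C}\ \langle\nabla f(q_t),q\rangle+\Lambda\|q-q_t\|^2+\beta\KL(q).
\]
The update of $m$ is a projection onto a ball. The update of $V$ reduces, after an eigendecomposition, to $M$ scalar quadratic equations. Smoothness and the optimality condition of the update give
\begin{align*}
F(q_{t+1})&\le F(q_t)-\tfrac\Lambda2\|q_{t+1}-q_t\|^2,\\
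\langle\nabla F(q_{t+1}),q_{t+1}-q^\circ\rangle&\le3\Lambda\|q_{t+1}-q_t\|\,\|q_{t+1}-q^\circ\|.
\end{align*}
Let $F_0=\frac12\sum_i(y_i^2+\log(1+B))$, which bounds $F(q_0)-\inf f$. Then $\KL(q_t)\le F_0/\beta\le nF_0$, so $\|q_t-q^\circ\|=O(nF_0+n^2)$ by \eqref{eq:ball}. The shortest of the first $T$ steps has length at most $\sqrt{2F_0/(\Lambda T)}$. For polynomially large $T$ its endpoint satisfies $\langle\nabla F(q),q-q^\circ\rangle\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Products of features are trigonometric polynomials of degree at most $2R$, so $D\le(4R+1)^d$. The spectral tail gives $K(x,x)-\|a(x)\|^2=O(R^{-2\alpha})$.

By Jackson's theorem, a function in the H\"older ball is a sum of trigonometric polynomials of degree $2^l$ and supremum norm $O(2^{-l\alpha})$, for $l\ge0$. For $2^l\le R$, the $l$th term has a coefficient vector of norm $O(2^{l(\alpha+d/2)}2^{-l\alpha})=O(2^{ld/2})$ in the features $a$. Summing these terms gives vectors $m,v$ of norm $O(R^{d/2})$ with
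\[
\|a^\top m-\mu^*\|_\infty+\|a^\top v-g\|_\infty=O(R^{-\alpha}).
\]
Take $q^\circ=\N(m,vv^\top+I/n)$. Then $\|s_{q^\circ}-s^*\|_\infty=O(R^{-\alpha})$. Consequently $\kappa=O(1)$, $\exc(q^\circ)=O(R^{-2\alpha})$ and $\KL(q^\circ)=O(R^d\log n)$. Theorem~\ref{thm:upper}(a) and \eqref{eq:clip} give $\exc(\bar q)=O(R^{-2\alpha}+R^d\log n/n)$, which is the stated rate.
\end{proof}

\section{A Lower Bound for Improper Learners}\label{app:improper}

Here a learner may return any efficiently computable mean and variance functions, and $\trunc$ is defined for them as before. We use the following form of the noisy sparse parity assumption \citep{alekhnovich2003}. Its statistical query version is known to hold for every $\gamma<1/2$ \citep{feldman2015}.

\begin{assumption}\label{as:xor}
There is $\gamma\in(0,1)$ such that the following holds for every large constant $k$. Let $\sigma\in\{\pm1\}^N$ be uniform and hidden. Let each $z$ be uniform among the vectors in $\{0,\pm1\}^N$ with $k$ nonzero entries. No polynomial-time algorithm given $N^{\gamma k}$ independent pairs $(z,\zeta)$ distinguishes, with constant advantage, between uniform labels $\zeta\in\{\pm1\}$ and labels $\zeta=\prod_{i:z_i\ne0}z_i\sigma_i$ flipped independently with probability $1/4$.
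\end{assumption}

\begin{theorem}
Under Assumption~\ref{as:xor}, for every $p\ge1$ there is $c>0$ such that, for all large $\kappa$, no efficient learner using $O_\kappa((M+A+1/\varepsilon)^p)$ examples has factor $\kappa^c$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\frac15\log\kappa\rfloor$ and $r=\lfloor\gamma k/(2p)\rfloor$. Map $(z,\zeta)$ to an example with input $x=(k+1)^{-r}(1,z)^{\otimes r}$, so that $M=(N+1)^r$ and $\|x\|\le1$. The response has a random sign, and has magnitude 1 if $\zeta=1$ and magnitude 2 otherwise. Assumption~\ref{as:main} holds with $B=6$ and $\mu^*=0$.

In the planted case $t=(k-z^\top\sigma)/2$ is $\mathrm{Binomial}(k,1/2)$. The variance $s^*$ is $7/4$ for even $t$ and $13/4$ for odd $t$. Let $P$ be the polynomial of degree at most $r$ that interpolates $\sqrt{s^*-1}$ at $r+1$ consecutive integers nearest to $k/2$. Lagrange's formula gives, on $[0,k]$,
\[
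|P|\le\frac32\sum_{i=0}^r\frac{k^r}{i!\,(r-i)!}=\frac32\,\frac{(2k)^r}{r!}\le\frac32e^{2k}.
\]
Expanding in monomials, $P(t)=v^\top x$ for a vector $v$ with $\|v\|^2=O_\kappa(M)$. The posterior $q^\circ=\N(0,vv^\top+e^{-k}I)$ has $s_{q^\circ}\le e^{5k}$. It is therefore $\kappa$-bounded, and $\KL(q^\circ)=O_\kappa(M)$.

At the interpolation points $\Delta_{q^\circ}\le e^{-k}$. Elsewhere $\Delta_{q^\circ}=O(k)$, and by Hoeffding's inequality this case has probability at most $2e^{-r^2/(2k)}$. Hence $\exc(q^\circ)\le\kappa^{-2c}$ for some $c=c(\gamma,p)>0$ and all large $\kappa$.

A learner with factor $\kappa^c$ thus achieves $\trunc\le\kappa^{-c}+\varepsilon$. A predicted variance on the wrong side of $5/2$ costs an absolute constant. For a small constant $\varepsilon$ and large $\kappa$, thresholding the predicted variance therefore recovers the parity of $t$ on $99\%$ of the inputs, and predicts $\zeta$ with accuracy above $0.74$. With uniform labels every rule has accuracy $1/2$. A constant number of fresh pairs separates the two cases. The total number of pairs is $O_\kappa(N^{rp})=O_\kappa(N^{\gamma k/2})$, which contradicts Assumption~\ref{as:xor}.
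\end{proof}

\end{document}
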